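\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}

\def\Reals{{\mathbb R}}
\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\eps{\varepsilon}
\def\bd#1{{\boldsymbol{#1}}}
\def\ave#1{\langle #1\rangle}
\def\dif{\,\mathrm{d}}
\def\1{{\mathbf 1}}
\def\cB{{\mathcal B}}\def\cE{{\mathcal E}}\def\cF{{\mathcal F}}\def\cG{{\mathcal G}}
\def\cI{{\mathcal I}}\def\cN{{\mathcal N}}\def\cS{{\mathcal S}}\def\cX{{\mathcal X}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\newenvironment{proof}{\paragraph*{Proof:}}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Learning with neural nets in the mean-field regime: Entropic regularization and the optimal trade-off between data and time}
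\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much data and how much computation are jointly needed to learn a two-layer neural net to $L^2$ error $\eps$, under an arbitrary input distribution and in any dimension. Put $H=\eps^{-2}$ for Barron's class, and $H=K/\eps$ for sinusoidal nets whose weights are within Kullback--Leibler divergence $K$ of a Gaussian. We show that the answer is
\[
\log(\text{samples})\cdot\log(\text{time})\asymp H,
\]
all the way from polynomially many samples to the minimal running time $e^{\Theta(\sqrt H)}$. The lower bound holds for all statistical query algorithms. Every point of the curve is attained by noisy gradient descent on a two-layer tanh net, at finite width and in discrete time, and the variance of the Gaussian prior selects the point. The proof uses hypercontractivity to exchange entropy for output scale. It then uses an oracle inequality for mean-field Langevin dynamics, in which the sample size is governed by a Barron-type norm of the target and the training time is polynomial in a kernel norm.
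\end{abstract}

\section{Introduction}

\citet{barron93,barron94} showed that any function on the unit ball of the form
\begin{align}\label{eq:barron}
g(x)=\re\int_{\Reals^p}e^{i\ave{\omega,x}}\nu(\mathrm d\omega),\qquad \int_{\Reals^p}(1+\|\omega\|)\,|\nu|(\mathrm d\omega)\le1,
\end{align}
can be approximated to $L^2$ error $\eps$ by a two-layer net with $O(\eps^{-2})$ neurons, and can be estimated from polynomially many samples. These results leave open how long it takes to find the net. The mean-field theory \citep{mei18,chizatbach18} supplies a candidate algorithm, noisy gradient descent, which minimizes the risk plus an entropic penalty. \citet{tzen20} studied this penalized problem with a Gaussian prior of variance $T$. They showed that a F\"ollmer drift reaches the optimum at time $T$. Since that drift requires knowing the optimum, they examined how well the Langevin dynamics can replace it. Outside a log-concave regime, the resulting guarantee is exponential in the inverse temperature. For a target whose weights have relative entropy $K$, it amounts to a training time of $\exp(O(K/\eps^2))$. Exponential constants of this kind are common to the analyses based on log-Sobolev inequalities \citep{chizat22,nitanda22,chewi24,mousavi24}.

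Learning theory offers two other methods for sigmoidal units with weights of norm at most $B$. Exhaustive search uses polynomially many samples and time exponential in $B^2$ \citep{bendavid00,dkm19}. Kernel methods use $\exp(\tilde O(B))$ samples and time \citep{sss11,goel19}. \citet{sst12} set these two points side by side and asked for a natural learning problem whose running time provably decreases with the sample size. Continuous trade-offs are known for particular random models, such as random constraint satisfaction \citep{rrs17}. In the distribution-free setting, \citet{patel26} and \citet{barzilai26} recently separated statistical query algorithms and gradient-trained nets from fixed features, using a specially constructed class. To our knowledge, the curve between the two points above was not known, nor whether gradient descent comes close to it.

In this paper we find the curve, up to constants in the exponents, and show that noisy gradient descent attains all of it. The upper bound has a static part and a dynamic part.

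The static part concerns the variance $T$, which is also the time horizon of the control problem. Suppose a F\"ollmer drift steers the weights to a law $\mu$ at time $1$, at cost $K$, and the weights then diffuse freely until time $T$. The resulting law can be reached directly at cost at most $K/T$. For sinusoidal neurons, the free diffusion only multiplies the output of the net by a scalar $e^{-\Theta(T)}$. Thus a longer horizon divides the entropy by $T$, at the price of a larger output scale.

The dynamic part shows that the output scale is paid for in samples and the entropy is paid for in time. A log-Sobolev argument would lose the whole gain, because its constant is exponential in the output scale. We therefore do not show that the dynamics reaches equilibrium. We show that a small Fisher information, which is the notion of stationarity studied by \citet{bala22}, already forces a small risk when the output weights are trained. (\citet{tsipory26} also avoid log-Sobolev inequalities, in a different regime where the tangent kernel stays well conditioned.)

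The matching lower bound is in the statistical query model of \citet{kearns98}. It embeds noisy $k$-XOR into the class and applies the hypercontractive argument of \citet{fpv18}.

\section{Problem setup}

Let $\cX$ be the unit sphere of $\Reals^p$. Inputs in the unit ball can be placed on a sphere by appending one coordinate, which preserves \eqref{eq:barron}. Let $(X,Y)$ have an arbitrary law on $\cX\times[-1,1]$. Write $P$ for the law of $X$, and put $f(x):=\E[Y|X=x]$ and $R(g):=\|f-g\|^2_{L^2(P)}$. An algorithm \emph{$\eps$-learns} a class $\cF$ if, for every law of $(X,Y)$, its output $\hat f$ satisfies
\[
\E R(\hat f)\le\Big(\eps+\inf_{g\in\cF}R(g)^{1/2}\Big)^2 .
\]
Our lower bounds for this task use only laws with $f\in\cF$. We consider Barron's class $\cB$, defined by \eqref{eq:barron}, and the nearly Gaussian nets with activation $\phi$,
\[
\cN_K(\phi):=\Big\{x\mapsto\int\phi(\ave{u,x}+b)\,\mu(\mathrm du,\mathrm db)\ :\ D(\mu\|\gamma_1)\le K\Big\}.
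\]

The net that we train has $N$ neurons $\theta^i=(a^i,w^i)\in\Reals\times\Reals^d$ and an output scale $\alpha>0$:
\begin{align}\label{eq:net}
\hat f_N(x;\bd\theta):=\frac\alpha N\sum_{i=1}^Na^i\sigma(x;w^i).
\end{align}
Unless stated otherwise, $d=p+1$, $w=(v,b)$, and $\sigma$ is
\[
\sigma_T(x;w):=\tanh\big(\sqrt T(\ave{v,x}+b)\big).
\]
The prior on $\bd\theta$ is the standard Gaussian measure $\bd\gamma$, so the effective hidden weights $\sqrt Tw^i$ have prior $\gamma_T$. Given i.i.d.\ samples $(X_j,Y_j)_{j\le n}$ and an inverse temperature $\beta$, the mean-field Langevin dynamics with $N$ particles is
\begin{align}\label{eq:sde}
\mathrm d\bd\theta_s=-\frac12\big(\nabla U(\bd\theta_s)+\bd\theta_s\big)\dif s+\mathrm d\bd B_s,\qquad\bd\theta_0\sim\bd\gamma,\qquad U:=\frac{N\beta}2\|\hat f_N-Y\|_n^2 .
\end{align}
Up to a change of scale, this is the particle system considered by \citet{tzen20}, except that the output weights are trained too.

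By \emph{noisy gradient descent} with training time $t$ and $Q$ steps we mean the following. Draw $s$ uniformly from $[0,t]$, take $Q$ Euler--Maruyama steps of size $s/Q$ for \eqref{eq:sde}, and return the net clipped to $[-1,1]$. Each step costs $O(nNp)$ operations.

A \emph{statistical query} (SQ) algorithm with tolerance $\tau\le1$ chooses functions $\varphi:\cX\times[-1,1]\to[-1,1]$, adaptively and possibly at random. For each it receives $\E\varphi(X,Y)$ up to an adversarial error of at most $\tau$. As usual, $\tau^{-2}$ stands for the sample size, and an algorithm with $Q\ge1$ queries is charged time $Q\tau^{-2}$.

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2>0$ with the following property. Let $0<\eps\le\frac1{12}$ and $K\ge1$, and let
\[
(\cF,H)=(\cB,\ \eps^{-2})\qquad\text{or}\qquad(\cF,H)=(\cN_K(\sin),\ K/\eps).
\]
\begin{enumerate}
\item For every $T\in[\log H,\sqrt H]$, noisy gradient descent with activation $\sigma_T$ and suitable $\alpha,\beta,t$ $\eps$-learns $\cF$ with $n\le e^{c_1T}$ samples, width $N=n$, and at most $p^{c_1}e^{c_1H/T}$ steps.
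\item For every such $T$, an SQ algorithm with tolerance $e^{-c_1T}$ and at most $e^{c_1H/T}$ queries $\eps$-learns $\cF$.
\item If $p\ge H$, every SQ algorithm that $\eps$-learns $\cF$ with tolerance $\tau$ and $Q$ queries satisfies
\[
\log(e/\tau)\cdot\log(eQ/\tau)\ge c_2H.
\]
\end{enumerate}
\end{theorem}

For Barron's class, the optimal SQ time is therefore $\exp(\Theta(\eps^{-2}/\log\frac1\eps))$ with a sufficiently large polynomial number of samples, and $\exp(\Theta(1/\eps))$ when samples are plentiful. For nearly Gaussian nets, the training time $\exp(O(K/\eps^2))$ drops to $\exp(O(\sqrt{K/\eps}))$. Section~\ref{sec:other} treats other activations.

Optimality is meant in the SQ sense throughout. Gradient descent on a fixed sample is not literally an SQ algorithm, so we include part~2 to show that the curve is exact within that model. We do not match the constants $c_1$ and $c_2$.

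\subsection{Notation}

We write $\gamma_T$ for the centered Gaussian measure with covariance $TI$, in a dimension clear from the context, and $D(\cdot\|\cdot)$ for relative entropy. The inner product in $L^2(P)$ is $\ave{\cdot,\cdot}_P$, and its empirical version is $\ave{\cdot,\cdot}_n$, with norm $\|\cdot\|_n$. Clipping to $[-1,1]$ is denoted by $[\,\cdot\,]$. For $\psi\in L^2(\gamma_1)$ we put
\[
g_\psi(x):=\int_{\Reals^d}\sigma(x;w)\psi(w)\gamma_1(\mathrm dw).
\]
The norms $\|\psi\|_1$ and $\|\psi\|_2$ are taken with respect to $\gamma_1$. They bound, respectively, the variation (Barron-type) norm and the kernel norm of $g_\psi$ \citep{bach17}. The letter $c$ stands for a positive absolute constant whose value may vary.

\section{Nearly Gaussian nets over a long horizon}

\subsection{The static formulation: a representation theorem}

Let $\cG_T(A,H)$ be the set of functions $g(x)=\re\int_{\Reals^p}e^{i\ave{v,x}}\rho(v)\gamma_T(\mathrm dv)$ on $\cX$, where $\rho$ is complex-valued and
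\[
\|\rho\|_{L^1(\gamma_T)}\le Ae^{T/2},\qquad\|\rho\|_{L^2(\gamma_T)}\le Ae^{T/2+H/T}.
\]
By Minkowski's inequality, a mixture of elements of $\cG_T(1,H)$ with total weight at most $A$ lies in $\cG_T(A,H)$. The next lemma makes the exchange of entropy for scale precise.

\begin{lemma}\label{lm:horizon}
\begin{enumerate}
\item If $\|\omega\|^2\le2H$, then $\cos(\ave{\omega,\cdot}+\vartheta)\in\cG_T(1,H)$ for every $\vartheta$.
\item If $\|\rho_0\|_{L^1(\gamma_1)}\le1$, $|\rho_0|\le e^L$ with $L\ge0$, and $\lambda^2\le T$, then
\[
\re\int e^{i\lambda\ave{u,\cdot}}\rho_0(u)\gamma_1(\mathrm du)\in\cG_T(1,\lambda^2L).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, let $\rho$ be $e^{T/2+i\vartheta}$ times the density of $N(\omega,TI)$ with respect to $\gamma_T$. This represents the cosine because $\|x\|=1$, and the density has $L^2$ norm $e^{\|\omega\|^2/2T}$.

For the second, let $G,G'\sim\gamma_1$ be independent, and set
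\[
V:=\lambda G+\sqrt{T-\lambda^2}\,G'\sim\gamma_T,\qquad\rho(V):=e^{(T-\lambda^2)/2}\,\E[\rho_0(G)|V].
\]
Then $\E[e^{i\ave{V,x}}\rho(V)]=\E[e^{i\lambda\ave{G,x}}\rho_0(G)]$ for $\|x\|=1$, and $\E|\rho(V)|\le e^{T/2}$. With $\delta=\lambda^2/T$, Nelson's inequality \eqref{eq:nelson} gives $\|\E[\rho_0(G)|V]\|_2\le\|\rho_0\|_{1+\delta}\le e^{\delta L}$.
\end{proof}

\begin{proposition}\label{prop:classes}
For both pairs $(\cF,H)$ in Theorem~\ref{thm:main} and all $T\ge1$, every $g\in\cF$ is within uniform distance $\eps/4$ of an element of $\cG_T(1,8H)$.
\end{proposition}

\begin{proof}
For $\cB$, discard the frequencies with $\|\omega\|>4/\eps$. They have $|\nu|$-mass at most $\eps/4$, and the first part of Lemma~\ref{lm:horizon} applies to the others.

For $\cN_K(\sin)$, let $q=\mathrm d\mu/\mathrm d\gamma_1$. Since $\int q\log_+q\dif\gamma_1\le K+1\le2K$, Markov's inequality gives
\begin{align}\label{eq:trunc}
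\mu(q>e^L)\le2K/L.
\end{align}
Take $L=8K/\eps$, discard this event, and apply the second part of the lemma with $\lambda=1$ and $\rho_0(u)=-i\int e^{ib}q(u,b)\1\{q(u,b)\le e^L\}\gamma_1(\mathrm db)$.
\end{proof}

We now pass from sinusoids to the activation $\sigma_T$.

\begin{theorem}\label{thm:static}
Let $1\le T\le\sqrt H$, $\sigma=\sigma_T$, and $g\in\cG_T(A,H)$. There is a real function $\psi$ such that
\[
\sup_\cX|g-g_\psi|\le Ae^{-\sqrt H},\qquad\|\psi\|_1\le17A\sqrt H\,e^{T/2},\qquad\|\psi\|_2\le Ae^{21H/T}.
\]
\end{theorem}

\begin{proof}
Fix $b_0>0$. For a phase $\vartheta$, let $\cI_\vartheta$ be the smallest interval containing $[-b_0,b_0]$ whose endpoints are zeros of $b\mapsto\cos(b-\vartheta)$. It is contained in $[-b_0-\pi,b_0+\pi]$. Integration by parts gives
\[
\int_{\cI_\vartheta}\tanh(z+b)\sin(b-\vartheta)\dif b=\int_{\cI_\vartheta}\sech^2(z+b)\cos(b-\vartheta)\dif b.
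\]
Taken over all of $\Reals$, the last integral equals $\cos(z+\vartheta)/c_0$, where $c_0:=\sinh(\pi/2)/\pi<1$. Since $\sech^2u\le4e^{\pm2u}$, we obtain
\begin{align}\label{eq:cos}
\Big|\cos(z+\vartheta)-c_0\int_{\cI_\vartheta}\tanh(z+b)\sin(b-\vartheta)\dif b\Big|\le4e^{-2b_0}\cosh2z.
\end{align}
Let $\rho=|\rho|e^{i\vartheta}$ represent $g$, take $b_0=5\sqrt H$, and define
\[
\tilde\psi(v,b):=c_0|\rho(v)|\,\1\{b\in\cI_{\vartheta(v)}\}\sin(b-\vartheta(v))\sqrt{2\pi T}\,e^{b^2/2T},\qquad\psi(w):=\tilde\psi(\sqrt Tw).
\]
By \eqref{eq:cos},
\[
|g(x)-g_\psi(x)|\le4e^{-10\sqrt H}\int|\rho(v)|\cosh(2\ave{v,x})\gamma_T(\mathrm dv).
\]
Let $\delta=T/\sqrt H\le1$. Interpolation between $L^1$ and $L^2$ gives $\|\rho\|_{1+\delta}\le Ae^{T/2+2\sqrt H}$. The norm of $\cosh(2\ave{\cdot,x})$ in $L^{1+1/\delta}(\gamma_T)$ is at most $e^{2T+2\sqrt H}$. By H\"older's inequality, the error is at most $4Ae^{-7\sqrt H/2}\le Ae^{-\sqrt H}$.

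The intervals $\cI_\vartheta$ have length at most $17\sqrt H$, which gives the bound on $\|\psi\|_1$. On these intervals $b^2/2\le34H$. Using $T\le\sqrt H\le H/T$, we get
\[
\|\psi\|_2^2\le A^2e^{T+2H/T}\cdot17\sqrt{2\pi TH}\,e^{34H/T}\le A^2e^{42H/T}.
\]
\end{proof}

\subsection{The dynamic formulation: an oracle inequality}

The results of this section apply to any activation with the following properties. For $\sigma_T$ one can take $\kappa=2T$.

\begin{assumption}\label{as:act}
The map $w\mapsto\sigma(x;w)$ is smooth, $|\sigma|\le1$, and $\|\nabla_w\sigma\|,\|\nabla_w^2\sigma\|\le\kappa$ for some $\kappa\ge1$.
\end{assumption}

With the other neurons fixed, one neuron sees a potential that is essentially $a\Lambda(w)$, where $\Lambda(w)$ is proportional to the correlation of the feature $\sigma(\cdot;w)$ with the residual. However rugged $\Lambda$ is, this potential is flat near $a=0$, so the neuron can explore the prior there. Wherever $|\Lambda|$ is large, one sign of $a$ leads downhill into a deep well. If the neuron is nearly stationary and has not fallen into such a well, then the wells must be very rare. The following lemma quantifies this.

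\begin{lemma}\label{lm:neuron}
Let $\Lambda,\zeta$ be smooth functions on $\Reals^d$ with $0\le\zeta\le1$ and $|\Lambda|\le\ell$, where $\ell\ge1$. Put $V(a,w):=a\Lambda(w)+\zeta(w)a^2/2$. Let $q$ be a positive $C^1$ probability density with respect to $\gamma_1$ on $\Reals^{1+d}$, and set
\[
J:=\int\|\nabla\log q+\nabla V\|^2q\dif\gamma_1,\qquad q_0:=\int_{\{|\Lambda(w)|\le1\}}q\dif\gamma_1.
\]
Then, for every $L\ge0$,
\[
q_0\cdot\gamma_1(|\Lambda|>L)\le c\,(e^{-L}+\ell J).
\]
\end{lemma}

\begin{proof}
Assume $J<\infty$. Let $h:=(qe^V)^{1/2}$, so that $\int\|\nabla h\|^2e^{-V}\dif\gamma_1=J/4$. For each $w$, define
\[
\nu_w(\mathrm da):=e^{-V(a,w)}\gamma_1(\mathrm da),\qquad m(w):=\int h^2\dif\nu_w,\qquad\cE(w):=\int(\partial_ah)^2\dif\nu_w.
\]
Then $\int m\dif\gamma_1=1$ and $\int\cE\dif\gamma_1\le J$. Let $\bar h(w)$ be the Lebesgue average of $h(\cdot,w)$ over $[-1/\ell,1/\ell]$. On this interval the Lebesgue density of $\nu_w$ is at least $1/c$. Hence $\int\|\nabla\bar h\|^2\dif\gamma_1\le c\ell J$ by Jensen's inequality, and the Gaussian Poincar\'e inequality gives a number $h_0$ with
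\begin{align}\label{eq:slab}
\int(\bar h-h_0)^2\dif\gamma_1\le c\ell J.
\end{align}

Now fix $w$. After replacing $a$ by $-a$ if necessary, we may assume $\Lambda(w)\le0$. The density of $\nu_w$ is then at least $1/c$ on $[-1/\ell,2]$, so by Cauchy--Schwarz
\begin{align}\label{eq:osc}
|h(a,w)-\bar h(w)|^2\le c\,\cE(w),\qquad a\in[1,2].
\end{align}
On $[1,2]$ the density is at least $e^{|\Lambda(w)|}/c$. Therefore
\begin{align}\label{eq:well}
\bar h(w)^2\le2\int_1^2h(a,w)^2\dif a+c\,\cE(w)\le c\big(e^{-|\Lambda(w)|}m(w)+\cE(w)\big).
\end{align}
Suppose in addition that $|\Lambda(w)|\le1$. Then $\nu_w$ is a Gaussian law of variance at most $1$, multiplied by a constant at most $e^{1/2}$. By the Poincar\'e inequality, $\int(h-h_*)^2\dif\nu_w\le\cE(w)$ for some number $h_*$. Restricting this integral to $[1,2]$ and using \eqref{eq:osc} gives $(h_*-\bar h(w))^2\le c\,\cE(w)$. Consequently,
\begin{align}\label{eq:bulk}
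m(w)\le c\big(\bar h(w)^2+\cE(w)\big)\qquad\text{if }|\Lambda(w)|\le1.
\end{align}

Integrate \eqref{eq:bulk} over $\{|\Lambda|\le1\}$ and \eqref{eq:well} over $\{|\Lambda|>L\}$, and use \eqref{eq:slab}. This yields
\[
q_0\le c\,(h_0^2+\ell J),\qquad h_0^2\,\gamma_1(|\Lambda|>L)\le c\,(e^{-L}+\ell J).
\]
Multiplying the first inequality by $\gamma_1(|\Lambda|>L)$ and applying the second proves the claim.
\end{proof}

\begin{theorem}\label{thm:dynamic}
Let Assumption~\ref{as:act} hold. Let $0<\eta\le\frac12$ and $1\le A\le M$, and suppose that
\[
n\ge4A^2\eta^{-8}\log^2(M/\eta),\qquad N\ge n,\qquad t\ge M^2\sqrt n,\qquad\alpha=\eta\sqrt n,\qquad\beta=\eta^2.
\]
Let $s$ be uniform on $[0,t]$ and independent of everything else. Then, for every $\psi$ with $\|\psi\|_1\le A$ and $\|\psi\|_2\le M$,
\[
\E R\big([\hat f_N(\cdot;\bd\theta_s)]\big)\le R(g_\psi)+c\eta.
\]
The same bound holds for noisy gradient descent with $Q\ge t^2(\kappa Nd)^c$ steps.
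\end{theorem}

The kernel norm $M$ enters the sample size only through its logarithm. In continuous time, the result is uniform in the width, the dimension and $\kappa$.

\begin{proof}
We condition on the sample until the last step. Let $\bd\mu_s$ be the law of $\bd\theta_s$, which is exchangeable, and let
\[
\iota_s:=\frac1N\int\Big\|\nabla\log\frac{\mathrm d\bd\mu_s}{\mathrm d\bd\gamma}+\nabla U\Big\|^2\dif\bd\mu_s
\]
be its Fisher information per neuron. Write $r:=\hat f_N-Y$ for the residual. Under $\bd\gamma$ we have $\E\|r\|_n^2\le1+\alpha^2/N\le2$. The dissipation inequality \eqref{eq:dissipation} therefore gives, at all times,
\begin{align}\label{eq:apriori}
\E\|r\|_n^2\le2,\qquad D(\bd\mu_s\|\bd\gamma)\le N\beta,\qquad\frac1t\int_0^t\iota_s\dif s\le\frac{2\beta}t.
\end{align}
Relative entropy with respect to a product measure is superadditive. So the law of one neuron has relative entropy at most $\beta$, and the law of the first $n$ neurons has relative entropy at most $N\beta/\lfloor N/n\rfloor\le2n\beta$. Applying \eqref{eq:DV} to $a^2/4$ gives $\E(a^1)^2\le3$.

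Fix $s>0$ with $\iota:=\iota_s<\infty$. Denote the first neuron by $(a,w)$ and the others by $\bd\theta^-$. The function $r^-:=r-\frac\alpha Na\sigma(\cdot;w)$ depends only on $\bd\theta^-$, and $\E\|r^-\|_n^2\le c$. Up to a function of $\bd\theta^-$, the energy $U$ equals $a\Lambda(w)+\zeta(w)a^2/2$, where
\[
\Lambda(w):=\alpha\beta\ave{r^-,\sigma(\cdot;w)}_n,\qquad\zeta(w):=\frac{\alpha^2\beta}N\|\sigma(\cdot;w)\|_n^2\le\eta^2\beta.
\]

\emph{Stationarity in the output weight.} Let $\varrho$ be the Lebesgue density of $\bd\mu_s$, and put
\[
\xi:=\partial_a\log\varrho+\Lambda+(1+\zeta)a,
\]
so that $\E\xi^2\le\iota$. The variable $\partial_a\log\varrho$ is square integrable, since the other terms are. It has mean zero conditionally on all coordinates other than $a$. Testing against $\Lambda/(1+\zeta)$, which does not depend on $a$, gives
\[
\E\Big[\frac{\Lambda^2}{1+\zeta}+a\Lambda\Big]=\E\frac{\Lambda\xi}{1+\zeta}\le\frac12\E\frac{\Lambda^2}{1+\zeta}+\frac\iota2.
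\]
By exchangeability, $\beta\,\E\ave{r,\hat f_N}_n=\E[a\Lambda+\zeta a^2]$. It follows that
\[
\tfrac14\E\Lambda(w)^2+\beta\,\E\ave{r,\hat f_N}_n\le\tfrac12\iota+3\eta^2\beta.
\]
Since $\ave{r,\hat f_N}_n\ge\|\hat f_N\|_n^2-\|\hat f_N\|_n\ge-\frac14$, we obtain both
\begin{align}\label{eq:slack}
\E\ave{r,\hat f_N}_n\le\frac\iota{2\beta}+3\eta^2\qquad\text{and}\qquad\E\Lambda(w)^2\le2\iota+4\eta^2.
\end{align}

\emph{Correlation of the residual with $g:=g_\psi$.} Assume for now that $\|g\|_n\le3$. Let $\Omega$ be the event, determined by $\bd\theta^-$, that
\[
\|r^-\|_n\le1/\eta\qquad\text{and}\qquad\P\big[|\Lambda(w)|\le1\,\big|\,\bd\theta^-\big]\ge\tfrac12.
\]
By Markov's inequality and \eqref{eq:slack}, $\P(\Omega^c)\le c(\eta^2+\iota)$. On $\Omega$ we have $\sup|\Lambda|\le\ell:=\eta^2\sqrt n$, and $\ell\ge1$.

Apply Lemma~\ref{lm:neuron} to the conditional law of $(a,w)$ given $\bd\theta^-$, with $L=2\log(M/\eta)$. The corresponding Fisher information $J$ satisfies $\E J=\iota$. On $\Omega$ we get $\gamma_1(|\Lambda|>L)\le c(\eta^2/M^2+\ell J)$. Splitting the integral below according to whether $|\Lambda|\le L$, we find that, on $\Omega$,
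\begin{align*}
|\ave{r^-,g}_n|=\frac1{\alpha\beta}\Big|\int\psi\Lambda\dif\gamma_1\Big|
&\le\frac{AL}{\alpha\beta}+\|r^-\|_nM\,\gamma_1(|\Lambda|>L)^{1/2}\\
&\le\eta+c\|r^-\|_n\big(\eta+M\sqrt{\ell J}\big).
\end{align*}
The last step uses $\alpha\beta=\eta^3\sqrt n\ge AL/\eta$. On $\Omega^c$ we use $|\ave{r^-,g}_n|\le3\|r^-\|_n$. Also, $|\ave{r-r^-,g}_n|\le3\alpha|a|/N\le3\eta|a|$. By Cauchy--Schwarz, these estimates give
\begin{align}\label{eq:dual}
\E|\ave{r,g}_n|\le c\big(\eta+M\sqrt{\ell\iota}\big).
\end{align}
By convexity, $\|r\|_n^2-\|g-Y\|_n^2\le2\ave{r,\hat f_N-g}_n$. Insert \eqref{eq:slack} and \eqref{eq:dual}, and average over $s$ using \eqref{eq:apriori}. Since $M^2\ell\le t$ and $1/t\le\eta$, the result is
\begin{align}\label{eq:train}
\E\|\hat f_N(\cdot;\bd\theta_s)-Y\|_n^2\le\|g-Y\|_n^2+c\eta.
\end{align}
If $\|g\|_n>3$, then $\|g-Y\|_n^2>4$, and \eqref{eq:train} follows directly from \eqref{eq:apriori}.

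\emph{Generalization.} We use the relative entropy argument of \citet{xu17} and \citet{harel25}, applied to a subnetwork so that the width drops out. Let $\hat f_n$ be the net \eqref{eq:net} of width $n$ formed by the first $n$ neurons. By exchangeability and the variance bound for sampling without replacement,
\[
\E|\hat f_N(x)-\hat f_n(x)|^2\le3\alpha^2/n=3\eta^2\qquad\text{for every }x.
\]
The loss $([z]-y)^2$ is $4$-Lipschitz in $z$. So replacing $\hat f_N$ by $\hat f_n$ changes the expected empirical and population losses by at most $c\eta$.

Now let the sample be random, and let $\Delta$ be the population loss of $[\hat f_n]$ minus its empirical loss. If the $n$ neurons were drawn from the prior, independently of the sample, Hoeffding's lemma would give $\log\E e^{n\eta\Delta}\le2n\eta^2$. The true joint law has relative entropy at most $2n\beta=2n\eta^2$ with respect to this product law. Hence $\E\Delta\le4\eta$ by \eqref{eq:DV}. Clipping does not increase the empirical loss, so \eqref{eq:train} yields
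\[
\E\big([\hat f_N(X)]-Y\big)^2\le\E\big(g(X)-Y\big)^2+c\eta.
\]
Subtracting $\E(f(X)-Y)^2$ proves the first assertion. For the second, Lemma~\ref{lm:euler} shows that the law of the last Euler iterate is within total variation distance $1/N\le\eta$ of $\bd\mu_s$, and the risk of a clipped net is at most $4$.
\end{proof}

\section{Mean-field Langevin diffusion as an optimal learner}

\subsection{Attaining the trade-off}\label{sec:upper}

We first prove part~1 of Theorem~\ref{thm:main}. Let $g\in\cF$. Apply Proposition~\ref{prop:classes}, and then Theorem~\ref{thm:static} with $8H$ in place of $H$. Since $e^{\sqrt{8H}}\ge4H\ge4/\eps$, we obtain $\psi$ with
\begin{align}\label{eq:AM}
\sup_\cX|g-g_\psi|\le\frac\eps2,\qquad\|\psi\|_1\le A:=17\sqrt{8H}\,e^{T/2},\qquad\|\psi\|_2\le M:=e^{168H/T}.
\end{align}
Use Theorem~\ref{thm:dynamic} with $\eta$ a small absolute multiple of $\eps^2$, and with $N=n$, $t$ and $Q$ as small as it allows. None of these choices depends on $g$. The output satisfies
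\[
\E R(\hat f)\le\big(R(g)^{1/2}+\eps/2\big)^2+\eps^2/2\le\big(R(g)^{1/2}+\eps\big)^2.
\]
Because $1/\eps\le H\le e^T$ and $T\le H/T$, we have $n\le e^{cT}$, $t\le e^{cH/T}$ and $Q\le p^ce^{cH/T}$. This proves part~1.

Part~2 follows in the same way from \eqref{eq:AM} and the next proposition. It is a standard boosting argument \citep[cf.][]{feldman10}, run on random features.

\begin{proposition}\label{prop:sq}
Let $0<\eta\le\frac12$ and $1\le A\le M$. There is an SQ algorithm with tolerance $\tau=\eta/A$ and at most $(M/\eta)^c$ queries whose output $\hat f:\cX\to[-1,1]$ has the following property. With probability at least $1-\eta$,
\[
|\ave{f-\hat f,g}_P|\le8\eta
\]
for $g=\hat f$, for $g=\sign\hat f$, and for all $g=g_\psi$ with $\|\psi\|_1\le A$ and $\|\psi\|_2\le M$. In particular, $\E R(\hat f)\le R(g_\psi)+36\eta$ for all such $\psi$.
\end{proposition}

\begin{proof}
Start from $\hat f=0$. In each round, draw $\lceil(M/\eta)^2\log(\tau^{-2}\eta^{-1})\rceil$ weights $w$ from $\gamma_1$. The test functions $u$ of the round are the features $\sigma(\cdot;w)$ together with $\hat f$ and $\sign\hat f$. Query $\frac12(y-\hat f(x))u(x)$ for each of them. If some answer exceeds $2\tau$ in absolute value, replace $\hat f$ by $[\hat f\pm2\tau u]$, using the sign of that answer. Otherwise stop.

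At an update we have $\pm\ave{f-\hat f,u}_P>2\tau$, so $R(\hat f)$ decreases by at least $4\tau^2$. There are thus at most $\tau^{-2}$ rounds. In the last round, every test satisfies $|\ave{f-\hat f,u}_P|\le6\tau$.

In any round, the probability that the set $\{w:|\ave{f-\hat f,\sigma(\cdot;w)}_P|>6\tau\}$ has measure above $(\eta/M)^2$ and is missed by all the draws is at most $\eta\tau^2$. If this never happens, then at termination
\[
|\ave{f-\hat f,g_\psi}_P|\le6\tau A+2M\cdot\eta/M=8\eta.
\]
The last claim follows from $R(\hat f)-R(g)\le2\ave{\hat f-f,\hat f-g}_P$ and $R(\hat f)\le4$.
\end{proof}

\subsection{The matching lower bound}

Let $k\ge3$ and $32k\le m\le p$ be integers. Let $X=k^{-1/2}\1_S$, where $S$ is a uniformly random $k$-subset of $\{1,\dots,m\}$. For $z\in\{\pm1\}^m$, let $\omega_z\in\Reals^p$ have entries $\pi\sqrt k$ where $z_i=-1$ and $0$ elsewhere. Then
\[
\chi_z(X):=\cos\ave{\omega_z,X}=\prod_{i\in S}z_i,\qquad\|\omega_z\|^2\le\pi^2km.
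\]

\begin{lemma}\label{lm:xor}
Let $0<\lambda\le1$. For each $z$, consider labels $Y\in\{\pm1\}$ whose regression function $f_z$ satisfies $|f_z-\lambda\chi_z|\le\lambda2^{-k}$ on the support of $P$. For any SQ algorithm with $\tau\ge2^{1-k}$ and $Q\le2^{m/32}$, there are a $z$ and valid answers such that, with probability at least $1-2^{1-k}$,
\[
|\ave{\hat f,\chi_z}_P|\le2^{-k}\|\hat f\|_{L^2(P)}.
\]
For this $z$, $\E R(\hat f)\ge\lambda^2/8$.
\end{lemma}

\begin{proof}
Let $z$ be uniform, and fix $u$ with $\|u\|_{L^2(P)}\le1$. The function $z\mapsto\ave{u,\chi_z}_P$ is a polynomial of degree $k$ with second moment at most $\binom mk^{-1}\le(k/m)^k$. By Bonami's inequality \eqref{eq:bonami} with $q=m/(16k)\ge2$, its $L^q$ norm is at most $4^{-k}$. Hence
\begin{align}\label{eq:tail}
\P\big\{|\ave{u,\chi_z}_P|>2^{-k}\big\}\le2^{-kq}=2^{-m/16}.
\end{align}
For $y=\pm1$, write each query as $\varphi(x,y)=\varphi_0(x)+y\varphi_1(x)$, where $|\varphi_1|\le1$. Run the algorithm with the answers $\E\varphi_0(X)$. In this run, the queries and the output do not depend on $z$. Apply \eqref{eq:tail} to each $\varphi_1$ and to the normalized output. With probability at least $1-(Q+1)2^{-m/16}\ge1-2^{1-k}$, all these correlations are at most $2^{-k}$.

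On this event $|\ave{\varphi_1,f_z}_P|\le2^{1-k}\le\tau$ for every query. The run then coincides with the one against the oracle that answers $\E\varphi_0(X)$ whenever this is valid, and truthfully otherwise. Averaging over $z$ gives the first claim. On the same event,
\[
\|\hat f-f_z\|_{L^2(P)}\ge\lambda\big(\sqrt{1-4^{-k}}-2^{-k}\big)\ge\lambda/2,
\]
which gives the second.
\end{proof}

We now prove part~3 of Theorem~\ref{thm:main}. Set
\[
k:=\lceil\log_2(1/\tau)\rceil+3,\qquad m:=\lfloor H/(400k)\rfloor.
\]
If $m<32k$, then $H\le ck^2\le c\log^2(e/\tau)$ and there is nothing to prove. Otherwise, we claim that $f_z:=4\eps\cos\ave{\omega_z,\cdot}$ belongs to $\cF$.

For $\cB$, this holds because $4\eps(1+\pi\sqrt{km})\le\frac13+\frac\pi5<1$. For $\cN_K(\sin)$, take
\[
\mu=(1-4e\eps)\gamma_1+4e\eps\,N\big((\omega_z,\pi/2),I\big).
\]
This measure represents $f_z$, and by convexity $D(\mu\|\gamma_1)\le2e\pi^2\eps(km+\frac14)\le K$.

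If $Q\le2^{m/32}$, Lemma~\ref{lm:xor} with $\lambda=4\eps$ gives $\E R(\hat f)\ge2\eps^2$, a contradiction. Thus $k\log Q\ge H/c$, and the proof of Theorem~\ref{thm:main} is complete.

The hard instances are planted noisy $k$-XOR problems. So any learner for $\cF$, whether SQ or not, yields a predictor for noisy $k$-XOR on $m$ variables with the same sample size and running time, for all $km\le H/400$.

\subsection{Other activations}\label{sec:other}

For $B\ge2$, let $\cS_B$ be the uniformly closed convex hull of the units $\tanh(\ave{u,\cdot}+b)$ with $\|u\|,|b|\le B$.

\begin{corollary}\label{cor:other}
Let $0<\eps\le\frac1{12}$ and $K\ge1$.
\begin{enumerate}
\item Let $\phi$ be any $1$-Lipschitz function with $|\phi|\le1$. Parts 1 and 2 of Theorem~\ref{thm:main} hold for $\cN_K(\phi)$, with $H=K/\eps^3$ and $\max\{c\eps^{-2},\log H\}\le T\le\sqrt H$.
\item They also hold for $\cS_B$, with $H=B^2\log^2(B/\eps)$ and $\log(H/\eps)\le T\le\sqrt H$.
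\item If $\eps\le1/(16B)$, part 3 holds for $\cS_B$ with $H=B^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first two claims, it suffices to approximate each function in the class within $\eps/4$ by an element of $\cG_T(c\sqrt H,c'H)$. After enlarging the absolute constant $c'$, the error in Theorem~\ref{thm:static} is at most $\eps/4$, and Section~\ref{sec:upper} applies with only the constants changed.

For $\cN_K(\phi)$, use \eqref{eq:trunc} with $L=16K/\eps$ to replace $\mu$ by a subprobability measure $\mu'\le e^L\gamma_1$, at a cost of $\eps/8$. For every $x$, the Gaussian tail bound gives
\[
\mu'\big(|\ave{u,x}+b|>3\sqrt L\big)\le2e^{-L}\le\eps/64.
\]
Extend $\phi$ from $[-3\sqrt L,3\sqrt L]$ by reflection to a periodic $1$-Lipschitz function. By Jackson's theorem, the extension is within $\eps/16$ of a trigonometric polynomial with frequencies at most $c/\eps$. This polynomial has at most $c\sqrt L/\eps$ terms, each with a coefficient of modulus at most $2$. Apply the second part of Lemma~\ref{lm:horizon} to each term.

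For $\cS_B$, use the formula
\[
\tanh y=\int_0^\infty\frac{\sin\lambda y}{\sinh(\pi\lambda/2)}\dif\lambda.
\]
For $|y|\le2B$, restricting the integral to $\eps/(16B)\le\lambda\le c\log(B/\eps)$ changes it by at most $\eps/4$. The remaining total weight is at most $c\log(B/\eps)$. Apply the first part of Lemma~\ref{lm:horizon}.

For the lower bound, choose $k$ and $m$ as before, with $H=B^2$. We may assume $m\ge32k$, so that $B\ge100k$. Take $b_0=B-\pi$ and $\vartheta=0$ in \eqref{eq:cos}. Since $\cS_B$ is symmetric and $\|\omega_z\|\le B$, it contains
\[
f_z:=\frac1{2B}\int_{\cI_0}\tanh(\ave{\omega_z,\cdot}+b)\sin b\dif b.
\]
On the support of $P$ we have $|\ave{\omega_z,x}|\le\pi k$. Hence \eqref{eq:cos} gives $|f_z-\lambda\chi_z|\le\lambda2^{-k}$ with $\lambda=1/(2Bc_0)\ge4\eps$, and Lemma~\ref{lm:xor} applies.
\end{proof}

Finally, we return to the example of \citet{sst12}, with a bias allowed. There $Y=\pm1$, and the task is to find a classifier whose correlation with $Y$ is within $2\eps$ of that of the best sigmoidal unit. On the event in Proposition~\ref{prop:sq}, with $\eta=\eps/16$, every $g\in\cS_B$ satisfies
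\[
\E[Y\sign\hat f(X)]\ge\E|\hat f(X)|-8\eta\ge\ave{\hat f,g}_P-8\eta\ge\E[Yg(X)]-2\eps,
\]
where the last step uses a $g_\psi$ within $\eps/2$ of $g$. So the SQ upper bound of Corollary~\ref{cor:other} applies to this task.

Conversely, let $\eps\le1/(16B)$. Increase $k$ by $\lceil\log_2(32B)\rceil$, define $m$ accordingly, and take $\E[Y|X]=\chi_z/2$. If $m\ge32k$, the function $f_z$ above has correlation at least $7/(32B)$ with $Y$, and hence so does some single unit. By Lemma~\ref{lm:xor}, a classifier found with at most $2^{m/32}$ queries has correlation at most $1/(32B)$ with high probability. Therefore, when $\eps$ is inverse polynomial in $B$, the SQ curve joining the two known points is
\[
\log(\text{samples})\cdot\log(\text{time})=\tilde\Theta(B^2).
\]

\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{A.\arabic{lemma}}

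\section{Miscellanea}

\subsection{Standard inequalities}

The following can be found in \citet{bgl14} and \citet{odonnell14}.
\begin{itemize}
\item \textbf{Poincar\'e inequality.} If $\nu$ is Gaussian with covariance at most $I$ and $h\in C^1$, then $\mathrm{Var}_\nu(h)\le\int\|\nabla h\|^2\dif\nu$.
\item \textbf{Nelson's inequality.} If $G,G'\sim\gamma_1$ are independent, $\lambda^2\le T$, and $V=\lambda G+\sqrt{T-\lambda^2}\,G'$, then
\begin{align}\label{eq:nelson}
\|\E[h(G)|V]\|_2\le\|h(G)\|_{1+\lambda^2/T}.
\end{align}
\item \textbf{Bonami's inequality.} If $h$ is a polynomial of degree at most $k$ on $\{\pm1\}^m$ and $q\ge2$, then
\begin{align}\label{eq:bonami}
\|h\|_q\le(q-1)^{k/2}\|h\|_2.
\end{align}
\item \textbf{Entropy inequality.} For probability measures $\mu$ and $\nu$,
\begin{align}\label{eq:DV}
\int h\dif\mu\le D(\mu\|\nu)+\log\int e^h\dif\nu.
\end{align}
\end{itemize}

\subsection{The Langevin diffusion}

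We work under the hypotheses of Theorem~\ref{thm:dynamic}, with the sample fixed. Put $Z:=\kappa Nd$ and write $\bd\theta=(\bd a,\bd w)$. Direct differentiation gives $\nabla_{\bd a}U=G\bd a-\bd y$, where
\[
G_{ij}=\frac{\alpha^2\beta}N\ave{\sigma(\cdot;w^i),\sigma(\cdot;w^j)}_n,\qquad y_i=\alpha\beta\ave{Y,\sigma(\cdot;w^i)}_n,
\]
together with the bounds
\begin{align}\label{eq:growth}
0\preceq G\preceq NI,\qquad\|\bd y\|\le N,\qquad\|\nabla_{\bd w}U\|+\|\nabla^2U\|\le Z^c(1+\|\bd a\|^2).
\end{align}
Thus the drift of $\bd a$ is dissipative, and the drift of $\bd w$ is $-\bd w/2$ plus a term bounded in terms of $\bd a$. So \eqref{eq:sde} does not explode. It is reversible with respect to the probability measure proportional to $e^{-U}\bd\gamma$, and $\bd\mu_s$ has a smooth positive density by parabolic regularity. Moreover,
\begin{align}\label{eq:dissipation}
\int U\dif\bd\mu_s+D(\bd\mu_s\|\bd\gamma)+\frac N2\int_0^s\iota_u\dif u\le\int U\dif\bd\gamma.
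\end{align}
This is de Bruijn's identity \citep[Section~5.2]{bgl14} in inequality form. To obtain it, apply the identity to initial densities proportional to $\min\{e^U,j\}$ with respect to the invariant measure. Then let $j\to\infty$ and use the lower semicontinuity of relative entropy and Fisher information.

\subsection{Time discretization}

\begin{lemma}\label{lm:euler}
If $\delta:=s/Q\le1/(N+1)$, then the law of the $Q$th Euler iterate is within total variation distance $Z^c\sqrt{s\delta}$ of $\bd\mu_s$.
\end{lemma}

\begin{proof}
For $q\ge2$, let $\|\cdot\|_q$ denote the $L^q$ norm of a random vector. If $\xi$ is symmetric and independent of $V$, then
\[
\|V+\xi\|_q^2\le\|V\|_q^2+(q-1)\|\xi\|_q^2,
\]
by the $2$-smoothness of $L^q$. By \eqref{eq:growth}, the drift step sends $\bd a$ to a vector of norm at most $(1-\frac\delta2)\|\bd a\|+\frac\delta2N$. By convexity of the square, the iterates satisfy
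\begin{align*}
\|\bd a_{j+1}\|_q^2&\le(1-\tfrac\delta2)\|\bd a_j\|_q^2+\tfrac\delta2N^2+cq^2\delta N,\\
\|\bd w_{j+1}\|_q^2&\le(1-\tfrac\delta2)\|\bd w_j\|_q^2+\tfrac\delta2\|\nabla_{\bd w}U(\bd a_j,\bd w_j)\|_q^2+cq^2\delta Nd.
\end{align*}
It follows that $\|\bd a_j\|_{16}$ and $\|\bd w_j\|_8$ are at most $Z^c$, uniformly in $j$.

Let $\bar{\bd\theta}_u$ be the Euler scheme interpolated in continuous time, and let $\underline u$ be the last grid point before $u$. The moment bounds give $\|\bar{\bd\theta}_u-\bar{\bd\theta}_{\underline u}\|_8\le Z^c\sqrt\delta$. Let $\bd b$ be the drift of \eqref{eq:sde}. By Girsanov's theorem, localized by exit times from balls, the relative entropy of the law of $\bar{\bd\theta}$ with respect to that of the diffusion is at most
\[
\frac12\int_0^s\E\|\bd b(\bar{\bd\theta}_u)-\bd b(\bar{\bd\theta}_{\underline u})\|^2\dif u\le Z^cs\delta.
\]
Here we used the Hessian bound in \eqref{eq:growth} and Cauchy--Schwarz. Pinsker's inequality completes the proof.
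\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Bach(2017)]{bach17} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 18, 2017.
\bibitem[Bakry et~al.(2014)]{bgl14} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Balasubramanian et~al.(2022)]{bala22} K.~Balasubramanian, S.~Chewi, M.~A. Erdogdu, A.~Salim, and M.~S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. \emph{COLT}, 2022.
\bibitem[Barron(1993)]{barron93} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39, 1993.
\bibitem[Barron(1994)]{barron94} A.~R. Barron. Approximation and estimation bounds for artificial neural networks. \emph{Machine Learning}, 14, 1994.
\bibitem[Barzilai(2026)]{barzilai26} D.~Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.
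\bibitem[Ben-David and Simon(2000)]{bendavid00} S.~Ben-David and H.~U. Simon. Efficient learning of linear perceptrons. \emph{NIPS}, 2000.
\bibitem[Chewi et~al.(2024)]{chewi24} S.~Chewi, A.~Nitanda, and M.~S. Zhang. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv:2409.10440, 2024.
\bibitem[Chizat(2022)]{chizat22} L.~Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. \emph{TMLR}, 2022.
\bibitem[Chizat and Bach(2018)]{chizatbach18} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem[Diakonikolas et~al.(2019)]{dkm19} I.~Diakonikolas, D.~M. Kane, and P.~Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. \emph{NeurIPS}, 2019.
\bibitem[Feldman(2010)]{feldman10} V.~Feldman. Distribution-specific agnostic boosting. \emph{Innovations in Computer Science}, 2010.
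\bibitem[Feldman et~al.(2018)]{fpv18} V.~Feldman, W.~Perkins, and S.~Vempala. On the complexity of random satisfiability problems with planted solutions. \emph{SIAM J. Comput.}, 47, 2018.
\bibitem[Goel and Klivans(2019)]{goel19} S.~Goel and A.~Klivans. Learning neural networks with two nonlinear layers in polynomial time. \emph{COLT}, 2019.
\bibitem[Harel et~al.(2025)]{harel25} I.~Harel, Y.~Wolanowsky, G.~Vardi, N.~Srebro, and D.~Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. \emph{NeurIPS}, 2025.
\bibitem[Kearns(1998)]{kearns98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45, 1998.
\bibitem[Mei et~al.(2018)]{mei18} S.~Mei, A.~Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 115, 2018.
\bibitem[Mousavi-Hosseini et~al.(2024)]{mousavi24} A.~Mousavi-Hosseini, D.~Wu, and M.~A. Erdogdu. Learning multi-index models with neural networks via mean-field Langevin dynamics. arXiv:2408.07254, 2024.
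\bibitem[Nitanda et~al.(2022)]{nitanda22} A.~Nitanda, D.~Wu, and T.~Suzuki. Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}, 2022.
\bibitem[O'Donnell(2014)]{odonnell14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Patel(2026)]{patel26} S.~Patel. A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780, 2026.
\bibitem[Raghavendra et~al.(2017)]{rrs17} P.~Raghavendra, S.~Rao, and T.~Schramm. Strongly refuting random CSPs below the spectral threshold. \emph{STOC}, 2017.
\bibitem[Shalev-Shwartz et~al.(2011)]{sss11} S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J. Comput.}, 40, 2011.
\bibitem[Shalev-Shwartz et~al.(2012)]{sst12} S.~Shalev-Shwartz, O.~Shamir, and E.~Tromer. Using more data to speed-up training time. \emph{AISTATS}, 2012.
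\bibitem[Tsipory et~al.(2026)]{tsipory26} M.~Tsipory, O.~Gaash, I.~Harel, N.~Srebro, and D.~Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.
\bibitem[Tzen and Raginsky(2020)]{tzen20} B.~Tzen and M.~Raginsky. Function approximation by neural nets in the mean-field regime: entropic regularization and controlled McKean--Vlasov dynamics. arXiv:2002.01987, 2020 (revised version).
\bibitem[Xu and Raginsky(2017)]{xu17} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NIPS}, 2017.
\end{thebibliography}

\end{document}
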